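# The Optimal Success Guarantee for Algorithmic Collective Action with Multiple Collectives

Claude

*Autonomous unpublished manuscript*

## Abstract

When several groups of users edit the data of one learning system, each group would like to know in advance how much influence it can count on. Battiloro et al. (2026) gave a finite-sample lower bound on the success of a collective that plants a signal while other collectives act. We determine the best possible guarantee of this kind, up to explicit error terms. We give a bound that a collective computes from its own sample and that is never below theirs. It holds when the other collectives overlap with it and pursue arbitrary goals. For a signal spread over $K$ comparably likely features and a collective of $n$ members and fixed mass, the bound is within $\tilde O(\sqrt{K/n}+1/\sqrt K)$ of an explicit value $V$. No strategy can certify substantially more than $V$ with high confidence, even if it knows the data distribution, and both error terms are necessary. For example, a collective of mass $\alpha$ planting a rare signal against unknown rivals of mass $\beta\ge\alpha$ can secure success close to $\alpha/(2\beta)$ from an optimal classifier, where earlier bounds give zero. The same characterization holds for signal unplanting.

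## 1 Introduction

Platforms learn from data that their users supply, so users who coordinate their contributions can change what is learned. This is Algorithmic Collective Action (ACA). A collective is rarely alone on a platform, however, and it seldom knows what the other groups intend.

The main theorem of Battiloro et al. [1, Theorem 3.1] addresses this situation. It certifies each planted feature at which the collective's lead exceeds the opposition. Unknown rivals, and the classifier's own suboptimality, are charged in full at every feature. Once the signal is spread over many features, a small amount of either makes the guarantee vacuous. We ask how much success can in fact be guaranteed, and by which strategy.

**Related Works.** Hardt et al. [2] formalized ACA, and Gauthier et al. [3] derived finite-sample bounds for one collective, noting that sharper concentration inequalities could be substituted for Hoeffding's. Several collectives were studied empirically in [4], at the population level in [5, 6], and with finite samples in [1]. For a rare signal, an optimal classifier and arbitrary rivals, the bound of [6] reads $1-\alpha/\beta$ with the roles reversed, that is, $1-\beta/\alpha$. Overlapping collectives, mixed objectives and antagonistic groups are left open in [1]. Charging one attack budget across many predictions is an idea from collective robustness certificates [7].

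Our analysis draws on Colonel Blotto and General Lotto games, where the value $\alpha/(2\beta)$ is classical (see [8]). Vu and Loiseau [9] solved the Lotto game with known head starts, which is our limiting game when the classifier is optimal and no rival observes the collective. They also use independent draws, corrected to meet a hard budget, as we do. Lattice-valued bids appear in discrete Lotto games [8] and in contests with piecewise linear payoffs [10]. Payoffs guaranteed with a prescribed probability are studied in [11], and other models of observed allocations in [12, 13]. In our game the values and head starts must be learned from data, and the opposition has a second budget that it spends after seeing the realized allocation. We are not aware of an earlier solution of this game.

**Contribution.** We strengthen the main theorem of [1] in three ways. For the strategies used there, we prove a bound that is at least as large on every sample, under weaker assumptions on the other collectives. We then give an explicit randomized strategy whose guarantee reaches a value $V$ (Theorem 3.1). Finally, we prove that $V$ cannot be beaten (Theorem 3.2) and that both error terms are needed (Proposition 3.4). Section 4 treats unplanting. All proofs are in Appendix A.

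## 2 Preliminaries and Setting

We use the model of [1], with fewer restrictions on the other collectives. We fix one collective $c$, omit its index, and condition on all group sizes.

**Data Space and Population.** The feature space $\mathcal X$ and the label space $\mathcal Y$ are finite, with $|\mathcal Y|\ge2$. Of the $N$ training points, $n\ge1$ belong to $c$ and $n_0\ge1$ belong to no collective. Put $\alpha=n/N$ and $\alpha_0=n_0/N$. Before editing, these $n+n_0$ points are i.i.d. from an unknown law $P_0$, as under the neutrality assumption of [1]. The empirical law of $c$ is $\hat P^{\rm pre}$ before editing and $\hat P_c$ after. That of the non-collective users is $\hat P_0$.

**Collectives, Strategies, and Masses.** A strategy edits the points of $c$ using their pooled data and private coins. In the *feature-label* regime features and labels may change. In the *feature-only* regime labels are fixed. The platform sees the empirical law
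$$\hat P_N=\alpha_0\hat P_0+\alpha\hat P_c+Q^{\rm pub}+Q^{\rm bl}+Q^{\rm inf}.$$
The last three terms describe the other collectives.

- *Published* collectives contribute a measure $Q^{\rm pub}$, a summary of which $c$ receives before acting. Both are independent of the samples above, and we condition on them.
- *Blind* collectives contribute an arbitrary measure $Q^{\rm bl}$ of mass at most $\beta$. It may depend on all pre-edit data. The coins of $c$ are independent of the pair formed by these data and $Q^{\rm bl}$.
- *Informed* collectives contribute a signed measure with $\|Q^{\rm inf}\|_1\le\gamma$. It may depend on all training data and on the coins.

*Remark.* No goal or strategy is assumed for the other collectives. Overlap is also covered: if $j$ users who belong to several groups, possibly including $c$, replace their submissions arbitrarily, this adds $2j/N$ to $\gamma$. A rival that learns about the coins through shared members counts as informed.

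**Definition 2.1** ([1]). A classifier $\hat m$ is *$\varepsilon$-contamination-suboptimal* on $\mathcal X'$ if there is a law $\Gamma$ such that, for all $x\in\mathcal X'$, the label $\hat m(x)$ maximizes $y\mapsto(1-\varepsilon)\hat P_N(x,y)+\varepsilon\Gamma(x,y)$.

We assume this on the signal set defined below, with $\varepsilon<1/2$, and we write
$$\kappa:=\frac{\varepsilon}{1-\varepsilon}+\gamma .$$

**Further Setting Details.** The collective knows $N,n_0,\beta$ and $\kappa$. The test set has $N^{\rm test}$ i.i.d. points from $P_0$ and is independent of everything else. We write $R_t(k)=\sqrt{\log(1/t)/(2k)}$, $t_+=\max\{t,0\}$ and $v(W)=\sum_{x\in W}v_x$.

## 3 Signal Planting

The collective has a map $g:\mathcal X\to\mathcal X$ and a target label $y^*$. Its signal set is $\mathcal X^*=g(\mathcal X)$, of size $K$. Its success $\hat S$ is the fraction of test features $X$ with $\hat m(g(X))=y^*$. For $x\in\mathcal X^*$ let $p_x=P_0[g(X)=x]$, and let $\hat p_x$ be the same probability under $\hat P^{\rm pre}$. The population success is $S=p(\{x:\hat m(x)=y^*\})$.

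The summary of the published collectives consists of numbers
$$D(x,y)\ge Q^{\rm pub}(x,y)-Q^{\rm pub}(x,y^*),\qquad x\in\mathcal X^*,\ y\ne y^*.$$
The weighted conflict $\sum_d\alpha_{N,d}\Delta_{c\to d}(x)$ of [1] is one valid choice. We call $D$ *exact* if equality holds. The *resistance* at $x$ is
$$r_x=\max_{y\ne y^*}\big\{\alpha_0\big(P_0(x,y)-P_0(x,y^*)\big)+D(x,y)\big\}.$$

Fix $\delta\in(0,1)$, and put $\tilde\delta=\delta/(10K|\mathcal Y|)$ and $L=\log(1/\tilde\delta)$. We use the nondecreasing confidence maps
$$\mathrm{lo}_k(q)=\max\big\{q-R_{\tilde\delta}(k),\,(\sqrt q-\sqrt{L/k})_+^2\big\},\qquad \mathrm{up}_k(q)=\min\big\{q+R_{\tilde\delta}(k),\,(\sqrt q+\sqrt{L/k})^2\big\}.$$
The collective estimates the resistance by
$$\bar r_x=\max_{y\ne y^*}\Big\{\alpha_0\Big(\mathrm{up}_{n_0}\big(\mathrm{up}_n(\hat P^{\rm pre}(x,y))\big)-\mathrm{lo}_{n_0}\big(\mathrm{lo}_n(\hat P^{\rm pre}(x,y^*))\big)\Big)+D(x,y)\Big\}.$$

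In the feature-label regime every member is called *usable*. In the feature-only regime only members with label $y^*$ are usable, and we fix a point $x_0\notin\mathcal X^*$, assumed to exist as in [1]. Let $\omega N$ be the number of usable members.

**Fixed Strategy.** These are the two strategies of [1]. A usable member $(X,Y)$ submits $(g(X),y^*)$, and any other member submits $(x_0,Y)$. Let $\hat s_x$ be the fraction of members who then submit $(x,y^*)$. For values $v\ge0$, costs $z\ge0$ and a budget $a\ge0$, define
$$\mathrm{Kn}(v,z,a)=\min\Big\{v(W):\ W\subseteq\mathcal X^*,\ \sum_{x\notin W}z_x\le a\Big\}.$$
With $\bar m_x=\alpha\,\mathrm{lo}_n(\mathrm{lo}_n(\hat s_x))-\bar r_x$, the certificate of the fixed strategy is
$$B_{\rm fix}=\mathrm{Kn}(\hat p,\bar m_+,\beta+\kappa)-R_{\delta/4}(n).$$

**Ladder Strategy.** For $\mu\in(0,1]$, $w\in[0,1]$ and $\rho\in\mathbb R$, let
$$\Lambda_\mu(t)=\sum_{j\ge0}(t-j\mu)_+,\qquad C_\mu(w,\rho)=\begin{cases}\Lambda_\mu(w)+\rho w,&\rho\ge0,\\ \max\{\Lambda_\mu(w+\mu\rho),\ \Lambda_\mu(w)+\rho\},&\rho<0.\end{cases}$$
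For a subprobability vector $v$ and a real vector $r'$ on $\mathcal X^*$, define
$$V(v,r')=\sup\Big\{\sum_xv_xw_x-\lambda(\kappa+\mu\beta)\ :\ \sum_{x:v_x>0}v_x\,C_\mu\big(w_x,\lambda r'_x/v_x\big)\le\lambda\omega\Big\},\tag{1}$$
where $\lambda>0$, $\mu\in(0,1]$ and $w\in[0,1]^{\mathcal X^*}$. Taking $w=0$ and $\lambda\to0$ shows that the supremum lies in $[0,1]$. We write $V:=V(p,r)$.

Let $U$ be uniform on $[0,1]$, let $Z(t)=\lceil(t-U)_+/\mu\rceil$, and put $h=-\rho$. The *ladder variable* is
$$A_\mu(w,\rho)=\begin{cases}\rho\,\mathbf 1\{U<w\}+Z(w),&\rho\ge0,\\ Z(w-\mu h),&\rho<0\text{ and }w+\mu(1-h)\le1,\\ h\,Z(1-\mu)+(1-h)\,Z\big(\tfrac{w-h}{1-h}\big),&\text{otherwise.}\end{cases}\tag{2}$$

The strategy has three steps.

1. Put $\hat v_x=\mathrm{lo}_n(\hat p_x)$ and $r^+_x=\bar r_x+1/N$. Choose a feasible $(\lambda,\mu,w)$ for $V(\hat v,r^+)$ whose objective $\hat V$ is within $1/n$ of the supremum.
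2. Independently for each $x$, draw $A_x=(\hat v_x/\lambda)\,A_\mu(w_x,\lambda r_x^+/\hat v_x)$. Set $A_x=0$ if $\hat v_x=0$.
3. Accept the features with $A_x>0$ in decreasing order of $\hat v_x/A_x$, stopping before the total of the $A_x$ exceeds $\omega$. For each accepted $x$, have $\lfloor NA_x\rfloor$ usable members submit $(x,y^*)$. The remaining members follow the fixed strategy.

Its certificate, known before any coin is tossed, is
$$B_{\rm lad}=\hat V-3\|\hat v\|_2\sqrt L .$$

Our results involve the error term
$$\mathcal E=\frac1\omega\sqrt{\frac{KL}{n}}+\|p\|_2\sqrt L\qquad(\mathcal E=\infty\text{ if }\omega=0).$$

**Theorem 3.1 (Signal planting against arbitrary collectives).** *In either regime, let the collective play the strategy with the larger certificate. With probability at least $1-\delta$,*
$$\hat S\ \ge\ \max\{B_{\rm fix},B_{\rm lad}\}-R_{\delta/4}(N^{\rm test}).\tag{3}$$
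*If it always plays one of the two strategies, the same holds with that strategy's certificate. For $S$ in place of $\hat S$, the last term can be dropped. Moreover:*

*(i) On every sample, $B_{\rm fix}-R_{\delta/4}(N^{\rm test})$ is at least the bound of [1, Theorem 3.1] computed from the same information. This includes its worst-case version for unknown rivals.*

*(ii) With probability at least $1-\delta$, $B_{\rm lad}\ge V-27\,\mathcal E$.*

**Theorem 3.2 (Converse).** *Suppose that $D$ is exact and that the unpublished collectives consist of $\beta N$ blind users and $\gamma N$ informed users. Take any strategy and any certificate $B\le1$ computed from the collective's sample and coins. Both may depend on $P_0$. If $\mathbb P[S\ge B]\ge1-\delta$ against all such rivals and all $\varepsilon$-contamination-suboptimal classifiers, then*
$$\mathbb P\big[B\le V+8\,\mathcal E+17\sqrt\delta\,\big]\ge\tfrac12 .$$

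**Intuitive Interpretation.** Mass that the opposition spends on one feature is unavailable at the others, and $B_{\rm fix}$ accounts for this. The fixed strategy is still predictable, so a rival can pay exactly the price of each feature it takes. Random bids force blind rivals to overpay or fall short. They do not confuse the informed budget $\kappa$, which overturns the narrowest leads first. The ladder answers both threats by randomizing over rungs a fixed distance apart. In (1), $w_x$ is the share of feature $x$ secured before the opposition spends anything, and $C_\mu$ is the least cost of that share. The multipliers $\lambda$ and $\lambda\mu$ are the success lost per unit of informed and of blind mass.

**Corollary 3.3 (Rare signals).** *If $r\equiv0$, for instance if $P_0$ gives no mass to $\mathcal X^*$ and nothing is published, then for $\omega>0$*
$$V=\sup_{k\in\{1,2,\dots\},\ \theta\in[0,1]}\ \theta\Big[1-\frac{k+1}{2\omega}\Big(\kappa+\frac{\theta\beta}{k}\Big)\Big].\tag{4}$$
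*In particular:*

*(i) $V>0$ if and only if $\omega>\kappa$, however large $\beta$ is.*

*(ii) If $\kappa=0$, then $V=\omega/(2\beta)$ for $\omega\le\beta$, and $V=1-\beta/(2\omega)$ for $\omega\ge\beta$.*

*(iii) If $\kappa=0$ and there are $M\ge2$ mutually blind feature-label collectives of equal mass, each with a rare signal, then each has $V=1/(2(M-1))$.*

In (4) the collective contests a random fraction $\theta$ of the features with a ladder of $k$ rungs. Case (iii) includes full conflict, where the margin of [1, Corollary 3.2(iii)] is positive for no collective.

**Impact of Strategies.** The ladder requires that members can submit signal features other than their own $g(X)$. A change of strategy is unavoidable. For a rare signal with $\kappa=0$ and $\beta>\alpha$, a rival that plants another label through the same $g$ drives the actual success of the fixed strategy to zero as $N\to\infty$, by the law of large numbers.

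**On the Tightness of the Bound.** If $\omega$ is fixed and $\max_xp_x\le2/K$, then $\mathcal E=O\big((\sqrt{K/n}+1/\sqrt K)\sqrt L\big)$. Neither term can be removed.

**Proposition 3.4.** *Consider the feature-label regime with $\mathcal X=\{1,\dots,K\}\times\{0,1\}$ and $g(i,\cdot)=(i,1)$, where $4$ divides $K$. Let $P_0$ be supported outside $\mathcal X^*$ with a constant label, let nothing be published, and let $\gamma=0$. In both cases below $V=1/2$.*

*(i) Let $p$ be uniform, $\beta=\alpha$ and $\kappa=0$. There are absolute constants $c_0,K_0>0$ such that, for $K\ge K_0$ and every strategy, some blind rival and classifier give $\mathbb P[S\le\frac12-K^{-1/2}]\ge c_0$.*

*(ii) Let $\beta=0$, $\kappa=\alpha/2$ and $n\ge K$. For every strategy that does not depend on $P_0$, some $p$ with $\max_xp_x\le2/K$ and some classifier give $\mathbb P\big[S\le\frac12-\frac1{160}\sqrt{K/n}+\frac2K\big]\ge\frac17$.*

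**On the Computability of the Bound.** Both certificates use only the collective's sample, $D$, and the known parameters. The numbers $n\hat p_x$ are integers, so dynamic programming computes $B_{\rm fix}$ in $O(Kn)$ operations. For fixed $(\lambda,\mu)$, problem (1) allocates one budget among convex piecewise linear costs and is solved greedily. What remains is a search over two parameters. Every feasible triple gives a valid certificate, so an incomplete search affects only part (ii) of Theorem 3.1.

**On the Consistency of the Bound.** The setting of [1, Theorem 3.1] is the case $\beta=\gamma=0$ with all other collectives published. Taking also $Q^{\rm pub}=0$ gives the single-collective setting of [3], with the suboptimality notion of Definition 2.1.

## 4 Signal Unplanting

The collective now wants $\hat m(g(X))\ne y^*$, and $\hat S$ and $S$ refer to this event. We work in the feature-label regime. The published summary is $D^{\rm unp}(x,y)\ge Q^{\rm pub}(x,y^*)-Q^{\rm pub}(x,y)$, and the resistance is
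$$r^{\rm unp}_x=\min_{y\ne y^*}\big\{\alpha_0\big(P_0(x,y^*)-P_0(x,y)\big)+D^{\rm unp}(x,y)\big\}.$$

**Adaptive Strategy.** Define $\bar r^{\rm unp}_x$ by replacing $P_0(x,y^*)$ with $\mathrm{up}_{n_0}(\mathrm{up}_n(\hat P^{\rm pre}(x,y^*)))$ and $P_0(x,y)$ with $\mathrm{lo}_{n_0}(\mathrm{lo}_n(\hat P^{\rm pre}(x,y)))$. Let $y'(x)$ attain this minimum. Run the ladder strategy with $\bar r^{\rm unp}$, submitting $(x,y'(x))$ wherever it would submit $(x,y^*)$. Call the certificate $B^{\rm unp}_{\rm lad}$.

**Theorem 4.1 (Signal unplanting against arbitrary collectives).** *Each of the inequalities*
$$\hat S\ge B^{\rm unp}_{\rm lad}-R_{\delta/4}(N^{\rm test}),\qquad B^{\rm unp}_{\rm lad}\ge V(p,r^{\rm unp})-27\,\mathcal E$$
*holds with probability at least $1-\delta$. If $D^{\rm unp}$ is exact, Theorem 3.2 holds for unplanting with $V(p,r^{\rm unp})$ in place of $V$.*

**Intuitive Interpretation.** Unplanting is the same allocation game with different resistances. The confidence bounds hold for all labels at once, so the estimation split used in [1, 3] is not needed.

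## 5 Numerical Illustration

The table evaluates the three guarantees for a rare signal, unknown rivals and $\alpha=\omega=0.1$. The entries are limits as $N\to\infty$ with fixed masses and then $\max_xp_x\to0$. They come from formulas, and we ran no simulations. By Lemma A.2, $B_{\rm fix}$ tends to $(1-(\beta+\kappa)/\alpha)_+$. The bound of [1] vanishes in the limit once $\alpha\max_xp_x<\beta+\kappa$.

| $\beta$ | $\kappa$ | Bound of [1] | $B_{\rm fix}$ | Optimal value (4) |
|---|---|---|---|---|
| 0 | 0.01 | 0 | 0.900 | 0.900 |
| 0.05 | 0 | 0 | 0.500 | 0.750 |
| 0.05 | 0.01 | 0 | 0.400 | 0.475 |
| 0.10 | 0 | 0 | 0 | 0.500 |
| 0.10 | 0.01 | 0 | 0 | 0.241 |
| 0.20 | 0.01 | 0 | 0 | 0.120 |

Rivals and suboptimality reinforce each other. The budget $\kappa=0.01$ costs $0.10$ on its own, but about $0.26$ when an equally large rival is present.

## 6 Conclusion

We identified the success that a collective can certify among arbitrary other collectives, together with a strategy that attains it from the collective's own data. The characterization is sharp when $\mathcal E$ and $\delta$ are small. This requires a spread-out signal and $KL\ll n\omega^2$. Outside that range, (3) remains valid and still dominates [1], but we do not claim that it is optimal. Signals with a few heavy features, infinite feature spaces, and the exact dependence of the error on $\omega$ are not settled here.

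**Societal Impact.** Secrecy lets a small group keep a share of influence against larger ones, whether its aims are benign or harmful. The converse tells a platform how much influence any group can be sure of.

## A Auxiliary Results and Proofs

### A.1 Auxiliary Results

We use three published results.

- **Hoeffding [14].** A sum of independent variables with values in $[0,v_x]$ exceeds its mean by more than $\|v\|_2\sqrt{L/2}$ with probability at most $e^{-L}$. A mean $\hat q$ of $k$ i.i.d. Bernoulli$(q)$ variables satisfies $\mathbb P[\hat q>q,\ k\,\mathrm{kl}(\hat q\|q)>L]\le e^{-L}$. Both bounds also hold for the lower tail.
- **Sion [15].** For a continuous function that is affine in each of two variables ranging over convex sets, one of them compact, infimum and supremum may be exchanged.
- **Bentkus [16].** Let $\xi_i$ be independent centered vectors in $\mathbb R^2$ whose sum has identity covariance. On convex sets, the law of the sum differs from the standard Gaussian by at most an absolute constant times $\sum_i\mathbb E|\xi_i|^3$.

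Note that $e^{-L}=\tilde\delta$ and $L\ge\log20$.

**Lemma A.1.** *For $\hat q$ as above, each of the events*
$$\{\hat q\le\mathrm{up}_k(q),\ q\ge\mathrm{lo}_k(\hat q)\},\qquad\{\hat q\ge\mathrm{lo}_k(q),\ q\le\mathrm{up}_k(\hat q)\}$$
*has probability at least $1-\tilde\delta$.*

*Proof.* The first event holds if $\hat q\le q$. It also holds if $k\,\mathrm{kl}(\hat q\|q)\le L$, because $\mathrm{kl}(\hat q\|q)\ge\max\{2(\hat q-q)^2,(\sqrt{\hat q}-\sqrt q)^2\}$ by the Pinsker and Hellinger bounds. The second event is symmetric. ∎

The next lemma is the classical greedy bound for the knapsack problem.

**Lemma A.2.** *Let $\Phi=\sup_{t\ge0}\{\sum_x\min(v_x,tz_x)-ta\}$. Then*
$$\Phi\le\mathrm{Kn}(v,z,a)\le\Phi+\max_xv_x.$$
*More precisely, accept the $x$ with $z_x>0$ in decreasing order of $v_x/z_x$, stopping before their cost exceeds $a$. The set $W$ of unaccepted $x$ with $z_x>0$ satisfies $v(W)\le\Phi+\max_xv_x$.*

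*Proof.* Every feasible $W$ satisfies $\sum_x\min(v_x,tz_x)\le v(W)+ta$, which gives the lower bound. If the greedy $W$ is empty, use $\Phi\ge0$. Otherwise let $i$ be its first element and $t=v_i/z_i$. In the greedy order,
$$\sum_x\min(v_x,tz_x)=t\sum_{j\le i}z_j+\sum_{j>i}v_j\ge ta+v(W)-v_i.\qquad∎$$

**Lemma A.3 (Meeting a hard budget).** *Let $A_x\ge0$ be independent with $\sum_x\mathbb EA_x\le a$, and let $T$ be the greedy set of Lemma A.2 for the costs $A$. Then $\sum_{x\notin T}A_x\le a$, and $v(T)\le2\|v\|_2\sqrt L$ with probability at least $1-K\tilde\delta$.*

*Proof.* Put $\sigma=\|v\|_2$. The cases $a=0$ and $\sigma=0$ are trivial. Let $F(t)=\sum_x\min(v_x,tA_x)$ and $t_j=j\sigma/a$. Since $\mathbb EF(t_j)\le j\sigma$, with the stated probability $F(t_j)\le j\sigma+\sigma\sqrt{L/2}$ for $j=1,\dots,K$.

As $F$ is nondecreasing, $F(t)-ta\le\sigma+\sigma\sqrt{L/2}$ on $[0,t_K]$. For $t>t_K$ we have $F(t)\le K\sigma<ta$. Lemma A.2 gives $v(T)\le\sigma(2+\sqrt{L/2})\le2\sigma\sqrt L$. ∎

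The central lemma solves the game at a single feature. Let $\varphi(t)=\min\{1,t_+\}$.

**Lemma A.4 (Ladders are optimal).** *Among random variables $A\ge0$ satisfying*
$$\mathbb E\,\varphi(A-\rho-b)\ge w-\mu b\quad\text{for all }b\ge0,\tag{5}$$
*the least mean is $C_\mu(w,\rho)$, and $A_\mu(w,\rho)$ attains it.*

*Proof.* Write $\Lambda=\Lambda_\mu$.

*Lower bound.* We have $\sum_{j\ge0}\varphi(t-j)=t_+$. Summing (5) over $b=b_0+j$, and using $\varphi\ge0$, gives
$$\mathbb E(A-\rho-b_0)_+\ge\Lambda(w-\mu b_0)\qquad(b_0\ge0).$$
If $\rho\ge0$, then $A\ge(A-\rho)_++\rho\,\varphi(A-\rho)$, so $\mathbb EA\ge\Lambda(w)+\rho w$. If $\rho=-h<0$, the choices $b_0=0$ and $b_0=h$ give $\mathbb EA\ge\Lambda(w)-h$ and $\mathbb EA\ge\Lambda(w-\mu h)$.

*Attainment.* For $t\le1$ and integers $j\ge0$,
$$\mathbb E\varphi(Z(t)-j)=\mathbb P[Z(t)>j]=(t-j\mu)_+,\qquad\text{so}\qquad\mathbb EZ(t)=\Lambda(t).$$
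Let $\Psi(b)$ be the left side of (5) for $A=A_\mu(w,\rho)$. We take the cases of (2) in order.

(a) For $b\ge0$, $\Psi(b)=\mathbb E\varphi(Z(w)-b)$. This is affine between consecutive integers and satisfies (5) at integers, hence everywhere. The mean is $\rho w+\Lambda(w)$.

(b) Here $\Psi$ is affine between consecutive points of $h+\mathbb Z$. For $j\ge0$ we have $\Psi(h+j)\ge w-\mu(h+j)$. Also $\Psi=1$ on $(-\infty,h-1]$, and $1\ge w-\mu(h-1)$ by the case condition. So (5) holds. The mean is $\Lambda(w-\mu h)\le C_\mu(w,\rho)$.

(c) Here $0<h<1$ and $t:=(w-h)/(1-h)\in(1-\mu,1]$. Almost surely $Z(1)=Z(1-\mu)+1$, and $Z(t)$ equals one of these two integers. Hence
$$A+h=hZ(1)+(1-h)Z(t)\in\mathbb Z\cup(h+\mathbb Z),$$
and $\Psi$ is affine between consecutive points of this set. Since $\varphi$ is affine between consecutive integers, for integers $j\ge0$ we get
$$\begin{aligned}\Psi(j)&=h\,\mathbb E\varphi(Z(1)-j)+(1-h)\,\mathbb E\varphi(Z(t)-j)\ge w-\mu j,\\ \Psi(h+j)&=h\,\mathbb E\varphi(Z(1-\mu)-j)+(1-h)\,\mathbb E\varphi(Z(t)-j)\ge w-\mu(h+j).\end{aligned}$$
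So (5) holds. The mean is
$$h\Lambda(1-\mu)+(1-h)\Lambda(t)=h\Lambda(1)+(1-h)\Lambda(t)-h.$$
The function $\Lambda$ has kinks only at multiples of $\mu$, and $(1-\mu,1)$ contains at most one of them. Thus $\Lambda$ is affine on $[1-\mu,t]$ or on $[t,1]$. The mean is then $\Lambda(w-\mu h)$ or $\Lambda(w)-h$ respectively, and both are at most $C_\mu(w,\rho)$. ∎

**Lemma A.5 (Variational form and stability).** *We have*
$$V(v,r)=\sup\Big\{\sum_x\inf_{b\ge0}\Big(\mathbb E\min\{v_x,\lambda(A_x-r_x-b)_+\}+\lambda\mu b\Big)-\lambda(\kappa+\mu\beta)\Big\},\tag{6}$$
*over $\lambda>0$, $\mu\in(0,1]$ and random $A_x\ge0$ with $\sum_x\mathbb EA_x\le\omega$. Consequently, for subprobability vectors $v,v'$, any $r,r'$, and $\omega>0$,*
$$V(v',r')\ge V(v,r)-\|(v-v')_+\|_1-\|(r'-r)_+\|_1/\omega.\tag{7}$$

*Proof.* If $v_x=0$, the infimum in (6) is $0$. Otherwise it equals $v_xw_x$, where $w_x\in[0,1]$ is the largest $w$ for which $\lambda A_x/v_x$ satisfies (5) with $\rho=\lambda r_x/v_x$. Lemma A.4 therefore turns (6) into (1).

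Each infimum is nondecreasing and $1$-Lipschitz in $v_x$, which accounts for the change of $v$. For the change of $r$, put $e=\|(r'-r)_+\|_1$ and $\theta=\omega/(\omega+e)$. Replace $A_x$ by $A_x+(r'_x-r_x)_+$ with probability $\theta$, and by $0$ otherwise. The budget constraint still holds, and each infimum keeps at least a fraction $\theta$ of its value. The infima sum to at most $1$, so the loss is at most $1-\theta\le e/\omega$. ∎

### A.2 Proof of Theorem 3.1

We first show that all lost features are paid for from one budget. We then set up a confidence event, treat the two strategies, and add the failure probabilities. The last two steps prove (i) and (ii).

*Step 1: one budget.* Let $W=\{x\in\mathcal X^*:\hat m(x)=y^*\}$, $a_x=\alpha\hat P_c(x,y^*)$ and $b_x=Q^{\rm bl}(\{x\}\times\mathcal Y)$. Define $\hat r$ like $r$, with $\hat P_0$ in place of $P_0$. Neither strategy puts a label other than $y^*$ on $\mathcal X^*$. So for $x\notin W$ and $y=\hat m(x)$,
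$$a_x-\hat r_x-b_x-\sum_{y'}|Q^{\rm inf}(x,y')|\ \le\ \hat P_N(x,y^*)-\hat P_N(x,y)\ \le\ \frac{\varepsilon}{1-\varepsilon}\Gamma(x,y).$$
Summing over $x\notin W$ gives
$$\sum_{x\notin W}(a_x-\hat r_x-b_x)_+\le\kappa.\tag{8}$$

*Step 2: the confidence event.* Let $s_x=\mathbb E\hat s_x$, and define the nonrandom quantities
$$r^\circ_x=\max_{y\ne y^*}\big\{\alpha_0\big(\mathrm{up}_{n_0}(P_0(x,y))-\mathrm{lo}_{n_0}(P_0(x,y^*))\big)+D(x,y)\big\},\qquad m^\circ_x=\alpha\,\mathrm{lo}_n(s_x)-r_x^\circ.$$
Apply Lemma A.1 once to each $\hat P_0(x,y)$, each $\hat P^{\rm pre}(x,y)$ and each $\hat p_x$, and twice to each $\hat s_x$. Outside an event of probability $(2K|\mathcal Y|+3K)\tilde\delta$, monotonicity of the confidence maps gives, coordinatewise,
$$\hat r\le r^\circ\le\bar r,\qquad \alpha\hat s-\hat r\ge m^\circ\ge\bar m,\qquad \hat v\le p.\tag{9}$$

*Step 3: the fixed strategy.* Here $a=\alpha\hat s$. By (8) and (9), $\sum_{x\notin W}(m_x^\circ)_+\le\beta+\kappa$. Let $W^\circ$ attain $\mathrm{Kn}(p,m^\circ_+,\beta+\kappa)$, so that $S=p(W)\ge p(W^\circ)$.

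The set $W^\circ$ is nonrandom. Hence $p(W^\circ)\ge\hat p(W^\circ)-R_{\delta/4}(n)$ with probability at least $1-\delta/4$. Since $\bar m\le m^\circ$, the set $W^\circ$ is feasible for $\mathrm{Kn}(\hat p,\bar m_+,\beta+\kappa)$. Therefore $S\ge B_{\rm fix}$.

*Step 4: the ladder strategy.* Condition on the pre-edit data and on $Q^{\rm bl}$. The $A_x$ remain independent with their prescribed laws. Let $T$ be the set of unaccepted features with $A_x>0$, and put $z_x=(A_x-r^+_x-b_x)_+$.

For $x\notin T$ we have $a_x\ge A_x-1/N$. So (8) and (9) give $\sum_{x\notin W\cup T}z_x\le\kappa$. By Lemma A.2,
$$S\ge\hat v(W)\ge\sum_x\min\{\hat v_x,\lambda z_x\}-\lambda\kappa-\hat v(T).$$
The summands are independent and lie in $[0,\hat v_x]$. By (5), their means are at least $\hat v_xw_x-\lambda\mu b_x$, and $\sum_xb_x\le\beta$. Hoeffding's inequality and Lemma A.3 now give, outside an event of probability $(K+1)\tilde\delta$,
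$$S\ge\hat V-\|\hat v\|_2\big(\sqrt{L/2}+2\sqrt L\big)\ge B_{\rm lad}.$$

*Step 5: union bound.* The exceptional events of Steps 2–4 are defined whichever strategy is played, since the coins may be tossed in either case. Their total probability is at most
$$(2K|\mathcal Y|+4K+1)\tilde\delta+\delta/4\le3\delta/4.$$
Finally, $\hat S\ge S-R_{\delta/4}(N^{\rm test})$ with probability at least $1-\delta/4$. This proves (3) and its variants.

*Step 6: proof of (i).* In our notation the bound of [1] is
$$\hat p(\{x:m^{\rm old}_x>\beta+\kappa\})-R_{\delta/4}(n)-R_{\delta/4}(N^{\rm test}),$$
where $\gamma=0$ and
$$\begin{aligned}m^{\rm old}_x={}&\alpha\big(\hat s_x-2R_{\tilde\delta}(n)\big)-\max_{y\ne y^*}D(x,y)-\alpha_0\max_{y\ne y^*}\big(\hat P^{\rm pre}(x,y)-\hat P^{\rm pre}(x,y^*)\big)\\&-2\alpha_0\big(R_{\tilde\delta}(n_0)+R_{\tilde\delta}(n)\big).\end{aligned}$$
Their theorem has $\beta=0$ and $D$ equal to the weighted conflict. Its worst-case version has $D=0$ and $\beta$ equal to the mass of the other collectives.

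The maps $\mathrm{lo}_k$ and $\mathrm{up}_k$ move their argument by at most $R_{\tilde\delta}(k)$, so $\bar m\ge m^{\rm old}$. Every set feasible for $\mathrm{Kn}(\hat p,\bar m_+,\beta+\kappa)$ contains $\{x:\bar m_x>\beta+\kappa\}$. This proves (i).

*Step 7: proof of (ii).* If $\omega=0$ or $KL>n$, the claim is immediate whenever $\hat v\le p$, because $\hat V\ge-1/n$ and $V\le1$. So assume $\omega>0$ and $KL\le n$.

With probability at least $1-\delta$, both events of Lemma A.1 hold for every $\hat p_x$ and every $\hat P^{\rm pre}(x,y)$ with $x\in\mathcal X^*$. Then $\hat v\le p$, and each estimate has square root within $\sqrt{L/n}$ of the true one. The maps $\mathrm{lo}_k$ and $\mathrm{up}_k$ move square roots by at most $\sqrt{L/k}$. For $t,q,\zeta\ge0$,
$$\sqrt t\le\sqrt q+\zeta\ \Rightarrow\ t-q\le2\zeta\sqrt q+\zeta^2,\qquad \sqrt t\ge\sqrt q-\zeta\ \Rightarrow\ q-t\le2\zeta\sqrt q.\tag{10}$$
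Taking $\zeta=2\sqrt{L/n}$ and using Cauchy–Schwarz gives $\|p-\hat v\|_1\le4\sqrt{KL/n}$.

Next take $\zeta=2\sqrt{L/n}+\sqrt{L/n_0}$, for which $\sqrt{\alpha_0}\,\zeta\le3\sqrt{L/n}$. With $P_0^X$ the feature marginal,
$$\bar r_x-r_x\le\alpha_0\big(4\zeta\sqrt{P_0^X(x)}+\zeta^2\big).$$
Summing over $x$,
$$\|(r^+-r)_+\|_1\le12\sqrt{KL/n}+9KL/n+K/N\le22\sqrt{KL/n}.$$
By (7) and the choice of $\hat V$, we get $\hat V\ge V-27\sqrt{KL/n}/\omega$. Together with $\|\hat v\|_2\le\|p\|_2$, this proves (ii). ∎

### A.3 Proof of Theorem 3.2

We reduce success to a knapsack value and find an optimal rival for each multiplier $\lambda$. The relevant multiplier depends on the collective's hidden allocation, so we then build a short list of rivals, one of which works for all multipliers at once.

The claim is trivial if $KL>n$ or $\delta>1/8$, and the inequality for $B$ is automatic when $\omega=0$. We exclude these cases. The blind rival below uses only $\omega$ and nonrandom parameters. Put $\sigma=\|p\|_2$ and $\kappa'=\kappa+1/N$. Let $a_x=\alpha\hat P_c(x,y^*)$, so that $\sum_xa_x\le\omega$ in either regime.

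*Step 1: reduction to a knapsack.* Let $y_x$ attain the maximum in $r_x$, and set
$$r^-_x=\alpha_0\big(\mathrm{lo}_{n_0}(P_0(x,y_x))-\mathrm{up}_{n_0}(P_0(x,y^*))\big)+D(x,y_x)-3/N.$$
By Lemma A.1 and exactness of $D$, there is an event $E$ of probability at least $1-\delta/10$ on which the non-collective and published data favor $y_x$ over $y^*$ by at least $r_x^-+3/N$, for all $x$.

By (10), $\|r-r^-\|_1\le4\sqrt{KL/n}+KL/n+3K/N\le8\sqrt{KL/n}$. Let $V'$ be $V(p,r^-)$ with $\kappa'$ in place of $\kappa$. Since (1) is nonincreasing in $\kappa$, (7) gives
$$V'\le V+8\sqrt{KL/n}/\omega.$$

Suppose that $b\ge0$ has $\sum_xb_x\le\beta$. Put $z=(a-r^--b)_+$, and let $W$ satisfy $\sum_{x\notin W}z_x\le\kappa'$. The opposition acts as follows.

- The blind rival submits $\lfloor Nb_x\rfloor$ copies of $(x,y_x)$.
- For $x\notin W$, the informed rival submits $\lfloor N\gamma z_x/\kappa'\rfloor$ further copies.
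- For $x\notin W$, the law $\Gamma$ puts mass $z_x/\kappa'$ on $(x,y_x)$.
- All remaining users and mass go to labels other than $y^*$.

For $x\notin W$ we have $\kappa z_x/\kappa'\ge z_x-1/N$. So on $E$, the lead of $y_x$ over $y^*$ under $\hat P_N+\frac\varepsilon{1-\varepsilon}\Gamma$ is at least $r^-_x+b_x+z_x-a_x\ge0$. The classifier may therefore avoid $y^*$ outside $W$, which gives $S\le p(W)$.

*Step 2: a rival for each multiplier.* Define
$$H(a,b,\lambda)=\sum_x\min\{p_x,\lambda(a_x-r^-_x-b_x)_+\}-\lambda\kappa'.$$
We claim that for each $\lambda>0$ there are laws $G=(G_x)$ with $\sum_x\mathbb E_{G_x}b_x\le\beta$ such that
$$\mathbb E_GH(a,b,\lambda)\le V'\quad\text{for every }a\ge0\text{ with }\textstyle\sum_xa_x\le\omega.\tag{11}$$

Let $F=(F_x)$ range over tuples of laws on $[0,\omega]$ with total mean at most $\omega$. Let $G$ range over tuples of laws on $[0,b_{\max}]$ with total mean at most $\beta$, where $b_{\max}=\omega+\max_x|r^-_x|$. Both sets are convex and weakly compact, and $\mathbb EH$ is continuous and affine in each. By Sion's theorem it suffices to show $\min_G\mathbb EH\le V'$ for each $F$.

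Put $\Psi_x(b)=\mathbb E_{F_x}\min\{p_x,\lambda(a_x-r_x^--b)_+\}$, which vanishes for $b\ge b_{\max}$. Dualizing the constraint on $G$, again by Sion's theorem, gives
$$\min_G\mathbb EH=\sup_{\mu\ge0}\Big\{\sum_x\inf_{b\ge0}\big(\Psi_x(b)+\lambda\mu b\big)-\lambda(\kappa'+\mu\beta)\Big\}.$$
For $\mu\in(0,1]$ the expression in braces is at most $V'$ by (6). For $\mu=0$ it is negative. For $\mu\ge1$ every infimum equals $\Psi_x(0)$, because $\Psi_x$ is $\lambda$-Lipschitz, so the expression is largest at $\mu=1$. This proves (11).

*Step 3: one rival for all multipliers.* Let $J=\lfloor(8\delta)^{-1/2}\rfloor\ge1$ and $\lambda_j=j/(J\kappa')$ for $j=1,\dots,J$. Let $G^j$ satisfy (11) at $\lambda_j$. Let $\mathcal G$ consist of $G^1$ and the coordinatewise mixtures $tG^{j-1}+(1-t)G^j$ with $2\le j\le J$ and $t\in\{0,1/J,\dots,1\}$. Then $|\mathcal G|\le(J-1)J+1\le J^2$. We claim that for each $a$ some $G\in\mathcal G$ satisfies
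$$\sup_{\lambda\ge0}\mathbb E_GH(a,b,\lambda)\le V'+2/J.\tag{12}$$

Put $f_j(\lambda)=\mathbb E_{G^j}H(a,b,\lambda)$. The function $f_j(\lambda)+\lambda\kappa'$ is concave and nondecreasing, with values in $[0,1]$. Hence the right derivative $d_j$ of $f_j$ at $\lambda_j$ satisfies $-\kappa'\le d_j\le1/\lambda_j-\kappa'$. In particular $d_J\le0$. Concavity and (11) give
$$f_j(\lambda)\le V'+d_j(\lambda-\lambda_j)\qquad(\lambda\ge0).$$
Let $j$ be the first index with $d_j\le0$. If $j=1$, then $f_1\le V'+\kappa'\lambda_1=V'+1/J$. Otherwise choose $t\in[0,1]$ with $td_{j-1}+(1-t)d_j=0$. For every $\lambda$,
$$tf_{j-1}(\lambda)+(1-t)f_j(\lambda)\le V'+(1-t)|d_j|(\lambda_j-\lambda_{j-1})\le V'+1/J.$$
Since $|f_{j-1}-f_j|\le1$, rounding $t$ to a multiple of $1/J$ costs at most $1/J$. This proves (12).

*Step 4: conclusion.* The blind rival picks $G\in\mathcal G$ uniformly and draws the $b_x\sim G_x$ independently. It then sets $b_x=0$ on the set $T$ of Lemma A.3, taken with values $p$ and budget $\beta$. Below, $b$ denotes the draw before this change.

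Condition on the data and on the collective's coins, and suppose that $E$ holds. With probability at least $1/J^2$, the chosen $G$ satisfies (12). Given such a $G$, with probability at least $1-(J+K)\tilde\delta\ge1/2$ we have
$$p(T)\le2\sigma\sqrt L\qquad\text{and}\qquad H(a,b,\lambda_j)\le V'+2/J+\sigma\sqrt{L/2}\quad(j\le J).$$
The function $H+\lambda\kappa'$ is nondecreasing in $\lambda$, and $H<0$ for $\lambda>\lambda_J$. Hence
$$\sup_{\lambda\ge0}H(a,b,\lambda)\le V'+3/J+\sigma\sqrt{L/2}.$$
Lemma A.2 gives a set $W$ that is feasible for $b$ in Step 1 and has $p(W)\le\sup_\lambda H+\sigma$. Then $W\cup T$ is feasible for the allocation actually submitted. By Step 1,
$$S\le V'+3/J+4\sigma\sqrt L\le V+8\mathcal E+17\sqrt\delta=:\tau.$$
This occurs with conditional probability at least $1/(2J^2)\ge4\delta$. Validity of $B$ now implies
$$\delta\ge\mathbb P[S<B]\ge4\delta\,\mathbb P[\{B>\tau\}\cap E].$$
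Therefore $\mathbb P[B>\tau]\le1/4+\delta/10<1/2$. ∎

### A.4 Proof of Corollary 3.3

Put $\theta=\sum_xp_xw_x$. Since $\Lambda_\mu$ is convex, the constraint in (1) forces $\lambda\ge\Lambda_\mu(\theta)/\omega$. For $\theta>0$, equality is feasible with $w\equiv\theta$. Thus
$$V=\sup_{\theta,\mu}\big\{\theta-(\kappa+\mu\beta)\Lambda_\mu(\theta)/\omega\big\}.$$
Fix $\theta>0$. For $\mu\ge\theta$ we have $\Lambda_\mu(\theta)=\theta$, so $\mu=\theta$ is best in this range. On $[\theta/(k+1),\theta/k]$, the product $(\kappa+\mu\beta)\Lambda_\mu(\theta)$ has one nondecreasing and one nonincreasing affine factor. It is therefore concave in $\mu$ and smallest at an endpoint. Since $\Lambda_{\theta/k}(\theta)=\theta(k+1)/2$, formula (4) follows.

If $\omega\le\kappa$, every bracket in (4) is nonpositive. If $\omega>\kappa$, take $k=1$ and $\theta$ small. This proves (i). For (ii), let $k\to\infty$ and maximize $\theta-\theta^2\beta/(2\omega)$ over $[0,1]$. For (iii), set $\beta=(M-1)\omega$ in (ii). ∎

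### A.5 Proof of Proposition 3.4

In both cases (4) gives $V=1/2$. The classifier breaks ties against $y^*$.

*(i)* Measure mass in units of $2\alpha/K$, so that each side has budget $K/2$. Let $a_x$ be the collective's mass on $(x,y^*)$. The rival uses one label other than $y^*$ and wins $x$ if it bids $b_x\ge a_x$. Rounding $b_x$ down to a whole number of users preserves this inequality.

The rival picks one of the two rules below with equal probability. Condition on $a$, and put $\bar a_x=\min(a_x,1)$ and $\nu=K^{-1}\sum_x\bar a_x(1-\bar a_x)\le1/4$.

*Rule 1.* Draw the $b_x$ independently and uniformly from $[0,1]$, and use them if $\sum_xb_x\le K/2$. Otherwise bid arbitrarily. The vectors $(b_x,\mathbf 1\{b_x<a_x\})$ are independent and bounded, with average covariance
$$\begin{pmatrix}1/12&-\nu/2\\-\nu/2&\nu\end{pmatrix}.$$
Its determinant is at least $\nu/48$ and its trace is at most $1/3$. If $\nu\ge1/300$, its eigenvalues lie between positive absolute constants. By Bentkus's bound, for large $K$ the event
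$$\sum_xb_x\le K/2,\qquad\sum_x\mathbf 1\{b_x<a_x\}\le\sum_x\bar a_x-\sqrt K$$
then has probability at least a positive absolute constant. On this event $S\le\frac12-K^{-1/2}$.

*Rule 2.* Bid $17/10$ on a uniformly random quarter of the features and $1/10$ on the rest. This costs exactly $K/2$. The collective wins $x$ with probability $0$ if $a_x\le1/10$, at most $5a_x/6$ if $a_x\ge9/10$, and at most $3/4$ otherwise.

If $\nu<1/300$, the last case covers a fraction at most $\nu/0.09<1/27$ of the features. So $\mathbb ES\le5/12+1/36=4/9$. Markov's inequality gives $\mathbb P[S\le0.47]\ge1/20$, and $0.47\le\frac12-K^{-1/2}$ for large $K$.

*(ii)* Return to the original units, and choose a probability vector $q\ge a/\alpha$ as a function of $a$. For any $W$ with $\sum_{x\notin W}q_x\le1/2$, let $\Gamma$ put mass $2q_x$ on a competing label at each $x\notin W$, and the rest also on competing labels. This cancels the collective's lead outside $W$. So some classifier has $S\le\mathrm{Kn}(p,q,1/2)$.

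Let $I=\{x:p_x>q_x\}$ and $u_x=\frac12\mathbf 1\{x\in I\}+\frac12(1-q(I))\in[0,1]$. Then $\sum_xu_xq_x=\frac12$ and $\sum_xu_xp_x=\frac12+\frac12\mathrm{TV}(p,q)$. Using $\min(p_x,tq_x)\le(1-u_x)p_x+u_xtq_x$ in Lemma A.2 gives
$$S\le\tfrac12-\tfrac12\mathrm{TV}(p,q)+\max_xp_x.\tag{13}$$

We finish with Assouad's standard argument. Let $\eta=\frac15\sqrt{K/n}$, and give the $i$-th pair of features the probabilities $(1\pm\chi_i\eta)/K$, with independent uniform signs $\chi_i$. Flipping one sign changes $p$ by a $\chi^2$-divergence of at most $9\eta^2/K$. The two laws of the sample thus have KL divergence below $1/2$, and total variation at most $1/2$ by Pinsker's inequality.

Guess $\chi_i$ from the larger entry of $q$ in pair $i$. Each guess is wrong with probability at least $1/4$. Hence, with probability at least $1/7$, at least one eighth of the $K/2$ guesses are wrong. Each wrong guess adds at least $\eta/K$ to $\mathrm{TV}(p,q)$, so then $\mathrm{TV}(p,q)\ge\eta/16$. Some fixed choice of signs achieves this probability, and (13) completes the proof. ∎

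### A.6 Proof of Theorem 4.1

Let $W=\{x:\hat m(x)\ne y^*\}$, $a_x=\alpha\hat P_c(x,y'(x))$ and
$$\hat r_x=\alpha_0\big(\hat P_0(x,y^*)-\hat P_0(x,y'(x))\big)+D^{\rm unp}(x,y'(x)).$$
For $x\notin W$, Definition 2.1 gives
$$\hat P_N(x,y'(x))-\hat P_N(x,y^*)\le\frac\varepsilon{1-\varepsilon}\Gamma(x,y^*),$$
so (8) holds. Apply Lemma A.1 as in Step 2 of Section A.2, with upper bounds for $y^*$ and lower bounds for every other label. This gives $\hat r\le\bar r^{\rm unp}$ and $\hat v\le p$, whichever labels $y'(x)$ were selected. Steps 4 and 5 use only these facts. The estimate in Step 7 is uniform in $y$, so it applies to a minimum over labels as well as to a maximum.

For the converse, let $a_x$ be the collective's total mass at $x$, and put
$$r^-_x=\min_{y\ne y^*}\big\{\alpha_0\big(\mathrm{lo}_{n_0}(P_0(x,y^*))-\mathrm{up}_{n_0}(P_0(x,y))\big)+D^{\rm unp}(x,y)\big\}-3/N.$$
With probability at least $1-\delta/10$, the non-collective and published data favor $y^*$ over every other label by at least $r_x^-+3/N$, for all $x$. As before, $\|r^{\rm unp}-r^-\|_1\le8\sqrt{KL/n}$.

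In Step 1 of Section A.3, let both rivals and $\Gamma$ use the label $y^*$ throughout. The same computation shows that $y^*$ is a maximizer at every $x\notin W$, so some classifier has $S\le p(W)$. Steps 2–4 depend only on $p$, $r^-$ and the budgets, and they apply unchanged. ∎
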